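# A Full-NT-Step Infeasible Interior-Point Algorithm for SDP with Few Factorizations and a Lower Cost for Sparse Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider semidefinite programs (SDP) of order $n$, with $m$ independent constraints, that have a complementary optimal pair with a known norm bound. Existing infeasible methods with full Nesterov-Todd (NT) steps factor $O(nL)$ Newton matrices, where $L$ is the usual logarithmic accuracy term. For each $1\le k\le n$ we give a deterministic algorithm that takes $O(\sqrt{nk}\,L)$ full steps and factors only $O(\sqrt{n/k}\,L\log\log(16k))$ matrices. We then make the steps cheap by randomization. Suppose that $m=O(n)$ and that the constraints have $s$ nonzero entries. With the current matrix multiplication exponents, the method succeeds with high probability in $n^{3/4+o(1)}(s+n^2)$ real arithmetic operations, up to logarithmic factors. For $s\le n^2$ this lowers the exponent from $313/108$ to $11/4$. For the Max-Cut relaxation the exponent drops from $11/4$ to $21/8$, and from $7/2$ to $13/4$ with classical multiplication.

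**Keywords:** Semidefinite Programming; Infeasible Interior-Point Methods; Full Nesterov-Todd Steps; Kernel Functions; Sparse Problems; Randomized Linear Algebra

## 1. Introduction

The problems studied here are

$$(P)\quad \min\{Tr(CX):\ \mathcal AX=b,\ X\succeq0\},$$

$$(D)\quad \max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\},$$

where $\mathcal AX=(Tr(A_iX))_{i=1}^m$ and $\mathcal A^*y=\sum_iy_iA_i$, with linearly independent $A_1,\dots,A_m\in\mathbb S^n$. Throughout, we assume that an optimal solution $(X^*,y^*,S^*)$ and a known number $\zeta>0$ satisfy

$$Tr(X^*S^*)=0,\qquad \|X^*+S^*\|_2\le\zeta. \tag{1}$$

An *$\varepsilon$-solution* is a triple with $X,S\succ0$ for which $Tr(XS)$, $\|b-\mathcal AX\|$ and $\|C-\mathcal A^*y-S\|$ are at most $\varepsilon$. With $r_b^0=b-\zeta\mathcal AI$ and $R_C^0=C-\zeta I$, put

$$L=\max\Big\{1,\ \log\frac{\max\{n\zeta^2,\|r_b^0\|,\|R_C^0\|\}}{\varepsilon}\Big\}.$$

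Bouali and Kabbaj [1] gave the bound $24nL$ for a full-NT-step method whose feasibility step comes from a kernel function. Their work continues that of Roos [2] and of Mansouri and Roos [3]. Later variants such as [4] keep the order $nL$, and Gu and Roos [5] refuted the conjecture that was meant to lower it. Self-dual embeddings need $O(\sqrt n\,L)$ steps [6]. All these methods form and factor a new matrix at every step. For the Max-Cut relaxation, $\tilde O(\sqrt n)$ such steps [7] give $\tilde O(n^{\omega+1/2})$ operations, where $\omega$ is the matrix multiplication exponent. We know no better high-accuracy bound for that problem. For general problems, Jiang *et al.* [8] lowered the cost per step. Song and Zhang [9] recently reached $n^{13/4+o(1)}$ operations for $m=\Theta(n)$, with better bounds for sparse constraints.

We prove two results under (1). Theorem 8 trades factorizations against steps. At one end of the trade-off, $O(\sqrt n\,L)$ of each suffice. At the other end, the $O(nL)$ steps of [1] need only $O(L\log\log(16n))$ factorizations. Theorem 14 gives a randomized version with cheap steps.

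The table compares operation counts for $m=\Theta(n)$, where $s$ is the total number of nonzero entries of the $A_i$. It omits logarithmic and $n^{o(1)}$ factors. "Fast" refers to the multiplication exponents used in [9].

| Problem | Multiplication | Earlier bound | Theorem 14 |
|---|---|---|---|
| $s\le n^2$ | fast | $n^{313/108}\approx n^{2.898}$ [9] | $n^{2.75}$ |
| $n^2\le s\le n^{5/2}$ | fast | at least $\min\{n^{21/26}s,\ n^{13/4}\}$ [9] | $n^{3/4}s$ |
| Max-Cut | fast | $n^{2.75}$ | $n^{2.625}$ |
| Max-Cut | classical | $n^{3.5}$ | $n^{3.25}$ |

For $s\ge n^{5/2}$ we do not improve on [9]. The hypotheses also differ: [9] assumes a bounded dual optimum and a bounded strictly feasible dual point, and returns an exactly feasible $y$.

Several ingredients are borrowed. Our proximity measure, the idea of storing only a scaling, and essentially Lemma 3 are due to Permenter [10]. Our centering steps are Peaceman-Rachford iterations [11], averaged as in [12]. Splitting was used inside an interior-point method in [13], and the parametrization of Section 2.3, which goes back to Smale, is used for long steps in linear programming in [14]. Section 5 adapts the Nyström approximation of matrix functions [15], deflated trace estimation [16], the small-ball method [17], and iterated leverage-score sampling [18,19]. Song and Zhang also sample the Newton matrix and exploit the fact that few eigenvalues move far along a short piece of the path.

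We write $\langle U,V\rangle=Tr(U^TV)$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. Singular values $\sigma_i$ are in decreasing order, with $\sigma_i=0$ for $i>n$.

## 2. The Statement of the Algorithm

### 2.1. The Perturbed Problem

For $0<\nu\le1$ let $\mu=\nu\zeta^2$, and consider, as in [1-3], the equations

$$\mathcal AX=b_\nu:=b-\nu r_b^0,\qquad \mathcal A^*y+S=C_\nu:=C-\nu R_C^0. \tag{2}$$

The triple $(1-\nu)(X^*,y^*,S^*)+\nu(\zeta I,0,\zeta I)$ is a positive definite solution. Hence (2) has a unique positive definite solution $(X(\nu),y(\nu),S(\nu))$ with $X(\nu)S(\nu)=\mu I$ [6]. The NT scaling matrix of this center is

$$P(\nu)=X(\nu)/\sqrt\mu,\qquad P(\nu)^{-1}=S(\nu)/\sqrt\mu .$$

In particular, $P(1)=I$.

### 2.2. Full Steps with a Fixed Scaling

The algorithm keeps an approximation $P=GG^T\succ0$ of $P(\nu)$. Put

$$\tilde X=G^{-1}XG^{-T}/\sqrt\mu,\qquad \tilde S=G^TSG/\sqrt\mu .$$

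For $N\in\mathbb S^n$, the *full step with right-hand side $N$* moves to the solution of (2) together with

$$\tilde X+\tilde S=2I+N. \tag{3}$$

Equation (3) prescribes $\Delta X+P\Delta SP$, so this is an NT system with scaling $P$. Eliminating $X$ and $S$ leaves a system in $y$ with the positive definite *NT matrix*

$$M_P=(Tr(A_iPA_jP))_{i,j},$$

which depends on neither $N$ nor $\nu$. We denote the value of $\tilde X-\tilde S$ after the step by $\mathcal T(N)$, and we set

$$\delta=\tfrac12\|\mathcal T(0)\|.$$

If $\tilde X=\tilde S=V$ before the step, then $N=0$ gives scaled directions with sum $2(I-V)$. This is Darvay's choice [20], and twice the one induced by the kernel with $p=0$ in [1].

### 2.3. Centering Based on a Kernel Function

We use the kernel function $\psi(t)=t+t^{-1}-2$ of Bai and Roos [21] and the proximity measure

$$\Psi(P,P')=Tr(P^{-1}P'+P'^{-1}P)-2n=Tr\,\psi(G^{-1}P'G^{-T}).$$

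It is symmetric, nonnegative, convex in each argument, and invariant under simultaneous congruence. Define

$$w(z)=\tfrac12\big(z+\sqrt{z^2+4}\big),\qquad \varphi(z)=\psi(w(z))=\sqrt{z^2+4}-2 .$$

Then $z=w-w^{-1}$ and $z^2=\varphi^2+4\varphi$. A *sweep of length $l$* takes $l$ full steps with the same NT matrix and then updates the scaling:

$$Z_0=0,\qquad Z_{j+1}=\mathcal T(\varphi(Z_j)),\qquad P^+=G\Big(\frac1l\sum_{j=1}^lw(Z_j)\Big)G^T. \tag{4}$$

Points inside a sweep need not be positive semidefinite, but $P^+\succ0$ always holds. The algorithm is given in **Figure 1**. One pass through its loop is a *main iteration*.

```
Input: ζ, ε, and an integer k with 1 ≤ k ≤ n.
begin
  K := ⌈L √(n/k)⌉;  J := ⌈log₂ log₂(16k)⌉;  P := I;
  list := the K equal intervals that partition [0, L], from left to right;
  while the list is not empty do
    remove its first interval [t, t+θ];  ν := exp(−t−θ);  P_old := P;
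    centering: for i = 0, …, J−1, update P by a sweep of length ⌈2k/2^i⌉;
    take the full step with N = 0;
    if δ ≤ 2/5 then accept its result as the iterate (X, y, S)
    else P := P_old, and put the two halves of [t, t+θ] at the front of the list;
  end while
end
```

**Figure 1. The algorithm with reused NT matrices.**

## 3. Some Technical Results

**Lemma 1** *If $a=\Psi(P,P')$ and $a'=\Psi(P',P'')$, then $\Psi(P,P'')\le2a+2a'+aa'$.*

*Proof.* By congruence we may take $P'=I$. Then

$$\Psi(P,P'')=a+a'+\langle P^{-1}-I,P''-I\rangle+\langle P-I,P''^{-1}-I\rangle .$$

Since $(t-1)^2+(t^{-1}-1)^2=\psi(t)^2+2\psi(t)$, we have $\|P-I\|^2+\|P^{-1}-I\|^2\le a^2+2a$, and similarly for $P''$. By the Cauchy-Schwarz inequality, the last two terms total at most $\sqrt{(a^2+2a)(a'^2+2a')}\le a+a'+aa'$. ∎

For fixed $G$ and $\nu$, put

$$T=G^{-1}P(\nu)G^{-T},\qquad Z_c=T-T^{-1},\qquad N_c=\psi(T),$$

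$$h(Z)=\Psi(w(Z),T),\qquad h=h(0)=\Psi(P,P(\nu)).$$

Thus $N_c\succeq0$ and $\|N_c\|\le Tr\,N_c=h$.

**Lemma 2** *For all $N,Z\in\mathbb S^n$,*

$$\|\mathcal T(N)-Z_c\|=\|N-N_c\|,\qquad \|\varphi(Z)-N_c\|^2=\|Z-Z_c\|^2-4h(Z).$$

*Proof.* The center solves (2) and has scaled form $(T,T^{-1})$. After a full step, $\tilde X-T$ and $\tilde S-T^{-1}$ are therefore orthogonal. Their sum $N-N_c$ and their difference $\mathcal T(N)-Z_c$ then have equal norms.

For $W=w(Z)$, the matrices $W-T$ and $W^{-1}-T^{-1}$ have sum $\varphi(Z)-N_c$, difference $Z-Z_c$ and inner product $-h(Z)$. This gives the second identity. ∎

**Lemma 3** *If $h\le1/16$, then $\delta<3/10$. If $\delta\le1/2$, then $h\le1/2$, and the full step with $N=0$ gives $X,S\succ0$ with $Tr(XS)\le n\mu$.*

*Proof.* Let $e=\|N_c\|\le h$. Then $\|Z_c\|^2=e^2+4h$, and Lemma 2 gives $|2\delta-\sqrt{e^2+4h}|\le e$. Hence

$$2\delta\le h+\sqrt{h^2+4h},\qquad h\le\delta^2+\delta h,$$

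which prove the two numerical claims. The step gives $\tilde X=I+\frac12\mathcal T(0)$ and $\tilde S=I-\frac12\mathcal T(0)$. Both are positive definite if $\delta<1$, and $Tr(XS)=\mu(n-\delta^2)$. ∎

The next two lemmas are needed only in Section 5. A *sign vector* or *sign matrix* has independent entries uniform on $\{\pm1\}$.

**Lemma 4** (See [22], Theorems 1.1 and 9.2) *Let $Z\in\mathbb S^n$, $r\ge2$ and $0<\gamma_0<1/2$. With $O(\log(n/\gamma_0))$ products of $Z$ with $n\times2r$ matrices and $O(nr^2)$ further operations, one finds an orthogonal projector $\Pi$ of rank at most $2r$, in factored form, such that with probability at least $1-\gamma_0$*

$$\|(I-\Pi)Z\|_2\le2\sigma_{r+1}(Z).$$

*Proof.* If $2r>n$, take $\Pi=I$. Otherwise project onto the range of $Z^q\Omega$, with $q$ odd and $\Omega$ a Gaussian $n\times2r$ matrix. The cited theorems give

$$\mathbb E\|(I-\Pi)Z\|_2^q\le\mathbb E\|(I-\Pi)Z^q\|_2\le9\sqrt n\,\sigma_{r+1}(Z)^q .$$

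Take $2^q\ge9\sqrt n/\gamma_0$ and apply Markov's inequality. ∎

**Lemma 5** *The following known bounds hold.*

*(a)* ([23], Theorem 1.5) *Let $Y\in\mathbb R^{n\times m}$ be a linear function of a sign vector, with $\|\mathbb EYY^T\|_2\le v$ and $\|\mathbb EY^TY\|_2\le v$. Then $\Pr(\|Y\|_2^2\ge\rho)\le(n+m)e^{-\rho/(2v)}$.*

*(b)* ([23], Theorem 1.4) *Let $H_1,\dots,H_p\in\mathbb S^m$ be independent and identically distributed, with $0\preceq H_j\preceq\rho I$ and $\mathbb EH_j\preceq9I$. For $0<t\le1$, their average is within $t$ of $\mathbb EH_1$ in spectral norm with probability at least $1-2me^{-pt^2/(20\rho)}$.*

*(c)* ([24]) *For a fixed vector $f$ and independent sign vectors $x_1,\dots,x_p$, the average of $(f^Tx_j)^2$ lies in $[\frac12\|f\|^2,\frac32\|f\|^2]$ with probability at least $1-2e^{-p/24}$.*

*(d)* (Symmetrization and contraction; [25], Lemma 6.3 and Theorem 4.12) *For independent copies $\xi_1,\dots,\xi_p$ of a random vector $\xi$,*

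$$\mathbb E\sup_{\|z\|\le1}\Big|\frac1p\sum_j|z^T\xi_j|-\mathbb E|z^T\xi|\Big|\le4\sqrt{\mathbb E\|\xi\|^2/p}.$$

## 4. Analysis of the Main Iteration

### 4.1. The Centering Sweeps

Repeated sweeps converge quadratically in a region whose size is proportional to their length.

**Lemma 6** *A sweep of length $l$ gives $\Psi(P^+,P(\nu))\le h^2/(4l)$. If $h\le2k$ before the centering in Figure 1, then $h\le1/16$ after it.*

*Proof.* Let $f_j=\|\varphi(Z_j)-N_c\|$. Then $f_0\le h$, and Lemma 2 gives $f_j^2=f_{j-1}^2-4h(Z_j)$. Hence $4\sum_{j=1}^lh(Z_j)\le h^2$, and convexity of $\Psi$ proves the first claim.

Let $h_i$ be the proximity after $i$ sweeps and put $a_i=2^ih_i/(2k)$. Then $a_0\le1$ and $a_{i+1}\le a_i^2/2$, so $a_i\le2^{1-2^i}$. Since $J\ge2$ and $2^{2^J}\ge16k$, we get $h_J\le1/16$. ∎

### 4.2. Upper Bound for the Effect of the Updates

Define the *size* of an interval $[t,t+\theta]$ as $\Psi(P(e^{-t}),P(e^{-t-\theta}))$. We need a good bound only for the sum of the sizes, which avoids the obstacle found in [5].

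**Lemma 7** *Partition $[0,L]$ into intervals of equal length $\theta\le1$. Each has size at most $3n$, and the sizes sum to at most $2n\theta L$. Moreover, $Tr\,X(\nu)\le2n\zeta$ for $0<\nu\le1$.*

*Proof.* Let $U=\zeta I-X^*$ and $V=\zeta I-S^*$. For a solution of (2) with $0\le\nu\le1$, put

$$\Phi=\langle U,S\rangle+\langle V,X\rangle-\nu\langle U,V\rangle .$$

For two such solutions, $\Delta X-\Delta\nu\,U$ lies in the kernel of $\mathcal A$, and $\Delta S-\Delta\nu\,V$ lies in the range of $\mathcal A^*$. Their orthogonality reads

$$\langle\Delta X,\Delta S\rangle=\Delta\nu\,\Delta\Phi. \tag{5}$$

Write $\Phi(\nu)$ for the value at the center. By (1), $\Phi(1)=n\zeta^2$, and the value at the optimal solution is $\Phi^*=\zeta Tr(X^*+S^*)\le n\zeta^2$. Comparing the center with the optimal solution in (5) gives

$$\nu(\Phi(\nu)-\Phi^*)=\langle X(\nu)-X^*,S(\nu)-S^*\rangle\le n\mu,$$

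so $\Phi(\nu)\le2n\zeta^2$. Comparing it with the center for $\nu=1$ gives

$$\zeta\,Tr(X(\nu)+S(\nu))=2\nu n\zeta^2+(1-\nu)\Phi(\nu).$$

This proves the trace bound. It also gives $\Phi(\nu)\ge0$, because $Tr(X(\nu)+S(\nu))\ge2n\zeta\sqrt\nu$.

Finally, apply (5) to the centers for $\nu$ and $\nu^+=e^{-\theta}\nu$. The size of the corresponding interval is

$$\frac{\langle X(\nu),S(\nu^+)\rangle+\langle X(\nu^+),S(\nu)\rangle}{\zeta^2\sqrt{\nu\nu^+}}-2n
=2n\Big(\cosh\frac\theta2-1\Big)+2\sinh\frac\theta2\cdot\frac{\Phi(\nu^+)-\Phi(\nu)}{\zeta^2}.$$

For $\theta\le1$ we have $2(\cosh\frac\theta2-1)\le\theta^2/3$ and $2\sinh\frac\theta2\le1.05\,\theta$. Each size is thus at most $3n$. On summing, the last terms telescope, and the total is at most $n\theta L/3+1.05\,n\theta\le2n\theta L$. ∎

### 4.3. Iteration Bound

**Theorem 8** *Assume (1) and let $k$ be an integer with $1\le k\le n$. The algorithm of Figure 1 returns an $\varepsilon$-solution after at most $21K$ main iterations. It takes at most*

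$$147\,kK=O\big(\sqrt{nk}\,L\big)$$

*full steps, and the number of NT matrices that it forms and factors is at most*

$$21JK+1=O\big(\sqrt{n/k}\,L\log\log(16k)\big).$$

*Proof.* By Lemma 3, every main iteration starts with $\Psi(P,P(e^{-t}))\le1/2$. Call an interval *large* if its size exceeds $2k/5$. For any other interval, Lemma 1 gives $h\le1+k\le2k$ after the update of $\nu$. The iteration is then accepted, by Lemmas 6 and 3.

The initial intervals have length $\theta_0=L/K\le\sqrt{k/n}\le1$. By Lemma 7, the partition into intervals of length $2^{-i}\theta_0$ has at most

$$5\cdot2^{-i}n\theta_0L/k\le5\cdot2^{-i}K$$

large members. Summing over $i\ge0$, at most $10K$ iterations are rejected. Each rejection creates two intervals, so there are at most $21K$ main iterations.

A main iteration takes at most $4k+J+1\le7k$ steps. It needs $J$ new NT matrices, since the factorization for the last accepted scaling is kept. The final iterate solves (2) with $\nu=e^{-L}$, and it is an $\varepsilon$-solution by Lemma 3. ∎

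## 5. Analysis of the Low-Rank Steps

As in [9], we count exact real arithmetic operations, comparisons, square roots and random samples. Let $d=\max\{m,n\}$, so that $d\le n^2$. Fix exponents $2<\alpha\le\omega\le\alpha+\frac12$ with the following properties:

- Products of $d\times d$ matrices cost $O(d^\omega)$, and hence so do inversion and Cholesky factorization.
- Products with dimensions $d,d,\lceil\sqrt d\rceil$, in any order, cost $O(d^\alpha)$.

Classical multiplication gives $(\alpha,\omega)=(5/2,3)$. By the results collected in [9, Fact 2.1], $(\alpha,\omega)$ may be taken arbitrarily close to $(2,9/4)$. Put

$$\mathcal C_s=s+d^\alpha,\qquad \mathcal C_f=\min\{\sqrt d\,\mathcal C_s,\ s^2+d^\omega\}.$$

These will be the costs of a step and of a change of scaling. Note that $\mathcal C_s\le s+d^\omega\le\mathcal C_f$.

The overall failure probability is $\gamma\in(0,1/2)$, and $\tilde O$ hides powers of $\log(2nL/\gamma)$. Individual subroutines get a failure probability $\gamma_0$ with $\log(1/\gamma_0)=\tilde O(1)$.

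### 5.1. Approximating the NT Matrix

A *preconditioner* for $P$ is a matrix $\hat M$ with $\frac12M_P\preceq\hat M\preceq2M_P$.

**Lemma 9** *Given $G$ and $\tilde M$ with $\frac18M_P\preceq\tilde M\preceq8M_P$, a preconditioner for $P=GG^T$ can be computed with probability at least $1-\gamma_0$ in $\tilde O(\sqrt d\,\mathcal C_s)$ operations.*

*Proof.* Let $r_0=\lceil\sqrt d\rceil$ and $\ell=\log(4n/\gamma_0)$. Compute $E$ with $E^T\tilde ME=I$, and define

$$B(x)=G^T\mathcal A^*(Ex)G,\qquad \Gamma=E^TM_PE,\qquad \Sigma=\sum_{i=1}^mB(e_i)^2 .$$

Then $\|B(x)\|^2=x^T\Gamma x$, $\frac18I\preceq\Gamma\preceq8I$ and $Tr\,\Sigma\le8m$. The product of $B(x)$ with a vector costs $O(s+d^2)$.

*Step 1: removing the large part of $\Sigma$.* Let $\xi=B(x)u$ for independent sign vectors $x$ and $u$. Then $\mathbb E(z^T\xi)^2=z^T\Sigma z$. Averaging first over $x$ and then over $u$ gives $\mathbb E(z^T\xi)^4\le9(z^T\Sigma z)^2$. Hölder's inequality then yields $\mathbb E|z^T\xi|\ge\frac13\sqrt{z^T\Sigma z}$.

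Draw $r_0$ copies of $\xi$. With probability at least $1/2$, the supremum in Lemma 5(d) is at most $8\sqrt{8r_0}$. In that case every unit vector $z$ orthogonal to the copies satisfies $z^T\Sigma z\le4608\,r_0$.

Draw $O(\ell)$ such batches. Let $F$ be an orthonormal basis of their joint span and put $\Theta=I-FF^T$. With probability at least $1-\gamma_0/4$,

$$\|\Theta\Sigma\Theta\|_2\le4608\,r_0 .$$

*Step 2: sketching the remainder.* For a sign vector $u$, define $Y\in\mathbb R^{n\times m}$ by $Yx=\Theta B(x)u$. Then

$$\mathbb EYY^T=\Theta\Sigma\Theta,\qquad x^T(\mathbb EY^TY)x=\|\Theta B(x)\|^2\le8\|x\|^2,\qquad \|Y\|_2^2\le8mn .$$

Put $\rho=c_1r_0\ell$ and $p=\lceil c_2\rho\ell\rceil$, choosing first $c_2$ and then $c_1$ as large absolute constants. By Lemma 5(a),

$$\Pr(\|Y\|_2^2>\rho)\le\min\{\gamma_0/(8p),\ 1/(1600mn)\}.$$

Replacing $Y^TY$ by zero on this event changes its mean by at most $1/200$ in spectral norm. Apply Lemma 5(b), with $t=1/200$, to $p$ truncated copies. By symmetry of $B(x)$ we have $\|B(x)\|^2=\|B(x)F\|^2+\|\Theta B(x)\|^2$. Therefore, with probability at least $1-\gamma_0/4$, the form

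$$x^T\Gamma'x=\|B(x)F\|^2+\frac1p\sum_{j=1}^p\|\Theta B(x)u_j\|^2$$

satisfies $\|\Gamma'-\Gamma\|_2\le1/100$.

*Step 3: sampling entries.* Write $x^T\Gamma'x=\sum_{a,j}(f_{aj}^Tx)^2$, where

$$f_{aj}=E^Tg_{aj},\qquad g_{aj}=(z_{aj}^TA_iq_j)_{i=1}^m .$$

Here $q_j$ runs over the $\tilde O(r_0)$ vectors formed by the columns of $GF$ and the vectors $Gu_j/\sqrt p$. The vector $z_{aj}$ is column $a$ of $G$ in the first case and of $G\Theta$ in the second.

Evaluate all $f_{aj}^Tx$ for $O(\ell)$ sign vectors $x$, at cost $\tilde O(r_0(s+d^2))$. By Lemma 5(c), normalizing the averaged squares gives probabilities $\pi_{aj}\ge\|f_{aj}\|^2/(3Tr\,\Gamma')$, except with probability $\gamma_0/4$.

Draw $O(m\ell)$ pairs from $\pi$, and let $\hat M$ be the average of $g_{aj}g_{aj}^T/\pi_{aj}$ over them. Lemma 5(b), with the bound $27m$ on each term, gives $\|E^T\hat ME-\Gamma'\|_2\le1/200$ except with probability $\gamma_0/4$. Since $\Gamma\succeq I/8$, the matrix $\hat M$ is a preconditioner.

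To compute the sampled $g_{aj}$, form $[A_1q_j,\dots,A_mq_j]$ for each $j$, at cost $O(s+d^2)$ each. Split the sampled pairs into groups of at most $r_0$ with a common $j$. There are $\tilde O(r_0)$ groups, and each needs one product of cost $O(d^\alpha)$. All remaining work costs $\tilde O(d^\omega)$. ∎

**Corollary 10** *Each of the following takes $\tilde O(\mathcal C_f)$ operations and fails with probability $O(\gamma_0\log 2n)$: finding a preconditioner for $P=I$; and passing from a preconditioner for $GG^T$ to one for $GWG^T$, when the eigenvalues of $W$ lie in $[1/(10n^2),10n^2]$.*

*Proof.* Summing over pairs of nonzero entries gives $M_P$ exactly in $O(s^2+d^\omega)$ operations. It remains to attain the bound $\sqrt d\,\mathcal C_s$.

For $P=I$, apply Cohen's sparse embedding [26] to the matrix whose columns are the vectorized $A_i$. The embedding has $O(m\log(m/\gamma_0))$ rows and $O(\log(m/\gamma_0))$ nonzeros per column. It preserves norms on a given $m$-dimensional subspace within a factor $1\pm\frac15$ with probability $1-\gamma_0$. The resulting Gram matrix is a preconditioner and costs $\tilde O(s+d^\omega)$.

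For the second task, let $q=\lceil\log_2(10n^2)\rceil$ and pass through the matrices

$$I,\quad I+2^{-q}W,\quad I+2^{-q+1}W,\quad\dots,\quad I+2^qW,\quad 2^qW .$$

Consecutive members agree within a factor 2 in the semidefinite order. The map $P\mapsto M_P$ is monotone and homogeneous of degree two. So Lemma 9 applies at each stage, and we divide the last result by $4^q$. ∎

In the rest of the analysis we treat all outputs of Lemma 4 and Corollary 10 as correct. Formally, an incorrect output is replaced by an exact spectral projector or by $M_P$. The modified run differs from the actual run only if some call fails, and this probability is counted in Theorem 14.

### 5.2. The Low-Rank Step

Fix an integer $k\le\sqrt d$ and put

$$J'=\lceil\log_2(32k)\rceil,\quad \beta=\frac1{8J'},\quad \eta=\frac\beta{10},\quad r=\Big\lceil\frac{1000(k+\sqrt m)}\beta\Big\rceil,\quad \kappa=\frac{256m}{r^2}.$$

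Then $r=\tilde O(\sqrt d)$ and $\kappa\le\beta/100$. For $H>0$, let $\mathcal K_H=\{N\succeq0:Tr\,N\le H\}$.

First we replace $\varphi(Z)$ by a matrix of low rank. Take $\Pi$ from Lemma 4, put

$$N'=\sqrt{4I+Z\Pi Z}-2I,$$

and let $\hat\varphi(Z)$ be the point of $\mathcal K_H$ nearest to $N'$. This projection subtracts a common nonnegative number from the eigenvalues and takes positive parts. Hence $\hat\varphi(Z)$ has rank at most $2r$.

**Lemma 11** *If $h\le H$ and $\lambda=\varphi(\sigma_r(Z))$, then*

$$\|\hat\varphi(Z)-N_c\|^2\le\|Z-Z_c\|^2-4h(Z)-\frac r8\lambda^2+\frac{129H^2}r .$$

*Proof.* Write $N=\varphi(Z)$, $\hat N=\hat\varphi(Z)$ and $\sigma=\sigma_r(Z)$. We have $Z\Pi Z\preceq Z^2\preceq Z\Pi Z+4\sigma^2I$. The square root is operator monotone, and

$$\sqrt{a+4\sigma^2}-\sqrt a\le\varphi(2\sigma)\le4\lambda\qquad(a\ge4).$$

Hence $0\preceq N-N'\preceq4\lambda I$. Since $N'\succeq0$ and $N_c\in\mathcal K_H$,

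$$\|N-N_c\|^2\ge\|N'-N_c\|^2+\|N-N'\|^2-8\lambda H .$$

The projection satisfies $\|N'-N_c\|^2\ge\|\hat N-N_c\|^2+\|N'-\hat N\|^2$. Combining the two bounds,

$$\|\hat N-N_c\|^2\le\|N-N_c\|^2-\tfrac12\|N-\hat N\|^2+8\lambda H .$$

If $\lambda>0$, the inner product with the projector onto $r$ leading eigenvectors of $N$ gives $\sqrt r\,\|N-\hat N\|\ge r\lambda-H$. In all cases, therefore, $\frac12\|N-\hat N\|^2\ge r\lambda^2/4-H^2/(2r)$. Now use $8\lambda H\le r\lambda^2/8+128H^2/r$ and Lemma 2. ∎

Next we solve the NT system without multiplying two dense square matrices. Put $\bar{\mathcal A}U=\mathcal A(GUG^T)$, so that $M:=M_P=\bar{\mathcal A}\bar{\mathcal A}^*$. In terms of $v=y/\sqrt\mu$, define

$$\tilde S(v)=G^TC_\nu G/\sqrt\mu-\bar{\mathcal A}^*v,\qquad Z(v)=2I+N-2\tilde S(v),\qquad R(v)=\tfrac12(Z(v)+N).$$

Let $c=b_\nu/\sqrt\mu-\bar{\mathcal A}I$. The full step corresponds to the solution $v^*$ of $\bar{\mathcal A}R(v)=c$, and

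$$\bar{\mathcal A}R(v)-c=M(v-v^*),\qquad \|Z(v)-\mathcal T(N)\|=2\|v-v^*\|_M,$$

where $\|v\|_M^2=v^TMv$. With a preconditioner $\hat M$, the iteration

$$v^+=v-\tfrac12\hat M^{-1}\big(\bar{\mathcal A}R(v)-c\big) \tag{6}$$

multiplies this error by at most $3/4$, at cost $O(s+d^\omega)$.

In the *sampled form* of (6), we replace $R=R(v)$ by

$$\hat R=\Pi R+(I-\Pi)R\,UU^T/r .$$

Here $\Pi$ comes from Lemma 4 applied to $R$ with parameter $5r$, and $U$ is a fresh $n\times r$ sign matrix. The trace formula for $\mathcal A$ is used for the nonsymmetric $\hat R$ as well.

Suppose that $c$, $G^TC_\nu G$ and $\hat M^{-1}$ are stored. Forming $\mathcal A^*v$ costs $O(s+d^2)$. Every matrix product needed for $\Pi$ and $G\hat RG^T$ has a dimension $O(r)$. A sampled iteration therefore costs $\tilde O(\mathcal C_s)$.

**Lemma 12** *Let $N$ have rank at most $2r$, put $Z^*=\mathcal T(N)$, and suppose that $\|Z(v^0)-Z^*\|\le\Lambda$ with $\Lambda\ge1$. After $\lceil8\log(\Lambda/\eta)\rceil$ sampled iterations from $v^0$, the matrix $Z=Z(v)$ satisfies*

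$$\|\mathbb EZ-Z^*\|\le\eta,\qquad \mathbb E\|Z-Z^*\|^2\le2\eta^2+\kappa r\,\mathbb E\,\sigma_r(Z)^2 .$$

*Proof.* Given $v$ and $\Pi$, the matrix $\hat R$ has mean $R$. So $\mathbb Ev$ follows (6), which proves the first claim.

Let $Q_1,\dots,Q_m$ be an orthonormal basis of the range of $\bar{\mathcal A}^*$, and let $\xi=\bar{\mathcal A}(\hat R-R)$. Then $\|\xi\|_{M^{-1}}^2=\sum_i(Tr\,Q_i(\hat R-R))^2$. For a sign vector $u$ and any square matrix $B$, the variance of $u^TBu$ is at most $2\|B\|^2$. Consequently

$$\mathbb E\|\xi\|_{M^{-1}}^2\le\frac{2m}r\|(I-\Pi)R\|_2^2\le\frac{8m}r\,\sigma_{5r+1}(R)^2 .$$

Write $e=\|Z(v)-Z^*\|$ and $\sigma_*=\sigma_{2r+1}(Z^*)$. Since $2R=Z^*+N+(Z(v)-Z^*)$, Weyl's inequalities give $2\sigma_{5r+1}(R)\le\sigma_*+e/\sqrt r$. The noise has mean zero, so, conditionally on $v$,

$$\mathbb E(e^+)^2\le\frac9{16}e^2+4\,\mathbb E\|\xi\|_{M^{-1}}^2\le\frac9{16}e^2+\frac{16m}r\Big(\sigma_*^2+\frac{e^2}r\Big)\le\frac34e^2+\frac{16m}r\sigma_*^2 .$$

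At the end, therefore, $\mathbb Ee^2\le\eta^2+\frac14\kappa r\sigma_*^2$. Weyl's inequalities also give $\sigma_*\le\sigma_r(Z)+e/\sqrt r$. Hence

$$\mathbb Ee^2\le\eta^2+\tfrac12\kappa r\,\mathbb E\sigma_r(Z)^2+\tfrac12\kappa\,\mathbb Ee^2,$$

and $\kappa\le1$ completes the proof. ∎

### 5.3. The Low-Rank Sweep

A *low-rank sweep with bound $H$* has length $l=2k/\beta$ and starts from $N_0=0$. For $j=1,\dots,l$, it computes:

1. the output $Z_j$ of Lemma 12 for the right-hand side $N_{j-1}$;
2. a matrix $N_j\in\mathcal K_H$ of rank at most $2r$ with $\|N_j-\hat\varphi(Z_j)\|\le\eta$.

It returns $Z=Z_j$ for a uniformly random $j$.

**Lemma 13** *Let $h\le H$ and $1/16\le H\le2k$, and suppose that the starting vector satisfies the hypothesis of Lemma 12 in every step. Then $\mathbb E\,h(Z)\le\beta H$.*

*Proof.* We first bound $\sigma_r(Z)$ for an arbitrary $Z$. The function $\|\log(A^{-1/2}BA^{-1/2})\|$ is a metric on positive definite matrices [27, Chapter 6], and $\psi(t)\ge\log^2t$. Hence $\|\log w(Z)\|\le\sqrt h+\sqrt{h(Z)}$. Also $\min\{\psi(t),1\}\le2\log^2t$. With $\lambda=\varphi(\sigma_r(Z))$, it follows that $r\min\{\lambda,1\}\le4(H+h(Z))$, and so

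$$r\sigma_r(Z)^2=r(\lambda^2+4\lambda)\le5r\lambda^2+16(H+h(Z)). \tag{7}$$

Let $f_j=\|N_j-N_c\|\le2H$ and $\lambda_j=\varphi(\sigma_r(Z_j))$. Lemmas 2 and 12, together with (7), give

$$\mathbb E\|Z_j-Z_c\|^2\le\mathbb Ef_{j-1}^2+4\eta H+2\eta^2+\kappa\,\mathbb E\big[5r\lambda_j^2+16H+16h(Z_j)\big].$$

Lemma 11 gives

$$f_j^2\le\|Z_j-Z_c\|^2-4h(Z_j)-\frac r8\lambda_j^2+\frac{129H^2}r+4\eta H+\eta^2 .$$

Since $5\kappa\le1/8$ and $16\kappa\le1$, the negative terms absorb the noise:

$$\mathbb Ef_j^2\le\mathbb Ef_{j-1}^2-3\,\mathbb Eh(Z_j)+\Big(16\kappa H+\frac{129H^2}r\Big)+\big(8\eta H+3\eta^2\big).$$

Each bracket is at most $\beta H$. Summing over $j$ and using $f_0\le H$, we obtain

$$3\,\mathbb Eh(Z)\le H^2/l+2\beta H\le3\beta H. \qquad ∎$$

### 5.4. Operation Bound

Let $\|\mathcal A\|=(\sum_i\|A_i\|^2)^{1/2}$ and $L'=L+\log(2+\|C\|/\zeta+\zeta\|\mathcal A\|/\varepsilon)$.

**Theorem 14** *Under (1), a randomized algorithm returns an $\varepsilon$-solution with probability at least $1-\gamma$ in*

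$$\tilde O\big(\sqrt{n\,\mathcal C_f\,\mathcal C_s}\;L'\big)$$

*real arithmetic operations. This is always $\tilde O(\sqrt n\,d^{1/4}(s+d^\alpha)L')$. If $s=O(d)$, it is $\tilde O(\sqrt n\,d^{(\omega+\alpha)/2}L')$.*

*Proof.* Run Figure 1 with accuracy $\varepsilon/2$ and $k=\lfloor\mathcal C_f/\mathcal C_s\rfloor$, so that $1\le k\le\sqrt d\le n$. Replace the centering and the test by the following *trial*.

For $i=0,\dots,J'-1$, run a low-rank sweep with bound $H_i=2k/2^i$ and form its output $Z$ explicitly. Abandon the trial if $\|Z\|>8n^2$. Otherwise compute $W$ with

$$w(Z)\preceq W\preceq\Big(1+\frac1{300n}\Big)w(Z).$$

The eigenvalues of $W$ lie in $[1/(10n^2),10n^2]$. Set $P:=GWG^T$ and update the preconditioner by Corollary 10. After the last sweep, estimate $\delta$ within $1/10$ by (6), and accept if the estimate is at most $2/5$.

An interval is bisected only after $\lceil\log_2(42K/\gamma)\rceil$ unsuccessful trials, each started from the last accepted scaling.

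*Starting vectors.* Acceptance implies $\delta\le1/2$, so $h\le1/2$ and $P\preceq2P(\nu)$. By Lemma 7, an accepted scaling satisfies

$$\|P\|_2\le4n/\sqrt\nu. \tag{8}$$

At the outset, compute $\bar y$ with $\|C-\mathcal A^*\bar y\|\le2\sqrt n\,\zeta$. The least-squares residual is at most $\|S^*\|\le\sqrt n\,\zeta$, so $O(L')$ preconditioned iterations on $M_I\bar y=\mathcal AC$ suffice.

Let $(y,S)$ be the last accepted dual point, with parameter $\nu^-$. Initially this is $(0,\zeta I)$ with $\nu^-=1$. Start every solve of the current main iteration from $y^0=y+(\nu^--\nu)\bar y$. Then

$$C_\nu-\mathcal A^*y^0=S+(\nu^--\nu)(C-\mathcal A^*\bar y-\zeta I).$$

At the start of a trial, (8) and $\nu^-\le e\nu$ give $\|\tilde S(v^0)\|=O(n^{3/2})$. Lemmas 1 and 7 give $h=O(n)$. Each sweep multiplies $\|\tilde S(v^0)\|$ and $h+2n$ by at most $10n^2$. By Lemma 2, $\|\mathcal T(N)\|\le2h+2+2k$ for $N\in\mathcal K_{2k}$. Thus one number $\Lambda$, with $\log\Lambda=O(\log^22n)$, bounds the initial error of every solve, even in unsuccessful trials.

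*Success probability.* Suppose that $h\le H_i$ before sweep $i$, and note that $H_i\ge1/16$. By Lemma 13, $h(Z)\le H_i/4$ with probability at least $1-4\beta$. In that case Lemma 1 gives

$$\|Z\|\le2n+\Psi(I,w(Z))\le2n+5k+k^2\le8n^2,$$

so the trial continues. The new proximity is at most $(1+\frac1{300n})H_i/4+\frac1{150}\le H_{i+1}$.

If the interval is not large, then $h\le H_0$ at the start. The trial then reaches $h\le1/16$, and is accepted, with probability at least $1-4\beta J'=1/2$. Except with probability $\gamma/2$, only large intervals are bisected in the first $21K$ main iterations. The algorithm has then stopped, as in Theorem 8.

We stop the run after $21K$ main iterations in any case. The number of calls to Lemma 4 and Corollary 10 is then polynomial in $n$, $L$ and $\log(1/\gamma)$. We choose $\gamma_0$ so that they are all correct with probability at least $1-\gamma/2$.

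*Cost of a step.* A solve consists of $\tilde O(1)$ sampled iterations. We always have $\|\hat R-R\|\le n\|R\|$, so $\log(2+\|Z_j\|)=\tilde O(1)$.

To find $N_j$, write $Z_j\Pi Z_j$ in an orthonormal basis of its range, as a matrix of order at most $2r$. Each rotation of the classical Jacobi method multiplies the squared off-diagonal norm by $1-\Omega(r^{-2})$ [28]. Hence $\tilde O(r^4)=\tilde O(d^2)$ operations make that norm at most $\eta$, and we discard the off-diagonal part. The map $B\mapsto\sqrt{4I+B}$ on positive semidefinite matrices and the projection onto $\mathcal K_H$ are nonexpansive in the Frobenius norm. So this yields an admissible $N_j$, and a whole step costs $\tilde O(\mathcal C_s)$.

*Cost of a sweep.* The matrix $W$ comes from Heron's iteration $Y\leftarrow\frac12(Y+Y^{-1}(Z^2+4I))$, started at $Z^2+4I$. It approaches the square root from above and at least halves the error each time, so $O(\log2n)$ iterations suffice. Changing the scaling, refreshing the stored matrices and testing $\delta$ thus cost $\tilde O(\mathcal C_f)$.

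A main iteration therefore costs $\tilde O(\mathcal C_f+k\,\mathcal C_s)=\tilde O(\mathcal C_f)$. The $O(L\sqrt{n/k})$ main iterations cost $\tilde O(\sqrt{n\mathcal C_f\mathcal C_s}\,L)$ in total.

*Output.* For the last scaling, run (6) with $N=0$ until its error bound guarantees

$$\|Z(v)-\mathcal T(0)\|\le\min\{1/2,\ \varepsilon/(4n\zeta\|\mathcal A\|)\}.$$

This costs $\tilde O(\mathcal C_fL')$, which is within the claimed bound because $\mathcal C_f\le n\,\mathcal C_s$. Return the triple with $y=\sqrt\mu\,v$, $\tilde X=I+Z(v)/2$ and $\tilde S=I-Z(v)/2$. It has $X,S\succ0$ and $Tr(XS)\le n\mu$, and it satisfies the dual equation in (2) exactly. By (8), $\|\mathcal AX-b_\nu\|\le\varepsilon/2$. It is therefore an $\varepsilon$-solution. ∎

The Max-Cut relaxation has $m=s=n$, and both (P) and (D) are strictly feasible. Moreover $Tr\,X^*=n$ and $Tr\,S^*=Tr\,C-Tr(CX^*)\le2n\|C\|_2$, so (1) holds with $\zeta=n(1+2\|C\|_2)$. Theorem 14 gives $\tilde O(n^{(1+\omega+\alpha)/2}L')$ operations. The exponent is $13/4$ with classical multiplication, and arbitrarily close to $21/8$ with fast multiplication.

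## 6. Concluding Remarks

Reusing one NT matrix for $k$ full steps enlarges the region of quadratic convergence by a factor of order $k$, and so permits updates that are $\sqrt k$ times longer. The additional steps tolerate low-rank right-hand sides and sampling noise, which gives the operation bounds for sparse problems. We have not optimized the constants or analyzed bit complexity. In Theorem 8 the product of the bounds on steps and factorizations is about $nL^2$ for every $k$, and we do not know whether this product can be lowered for SDP.
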